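# Exact Convergence Rates of Tseng's Splitting Method with $m$ Anchors for Monotone Inclusion Problems with a Sum of Hölder Continuous Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lipschitz continuous monotone inclusions, one Halpern anchor gives the optimal residual rate, and resetting the anchor cannot improve its order. We show that under Hölder continuity with exponent $\alpha<1$, every additional anchor improves the rate by a power of the iteration number $K$. With $m$ anchors, Tseng's splitting method attains the squared residual $O(K^{-(1+\alpha-(1-\alpha)^m)})$. No prescribed choice of nonincreasing step sizes, anchoring weights in $[0,\frac12]$ and reset times does better. Consequently, about $\ln\ln K/\ln\frac1{1-\alpha}$ anchors are necessary and sufficient for the limiting rate $K^{-(1+\alpha)}$. We also prove that the known exponent $3\alpha-1$ of two composite accelerated extra-gradient methods is sharp.

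## 1. Introduction

We work in a real Hilbert space $\mathcal H$ and study the inclusion
$$0\in T(x):=F(x)+G(x),\qquad F=\sum_{i=1}^NF_i. \tag{1.1}$$
The standing assumptions are that $G$ is maximally monotone, $T$ is monotone, the set $\mathrm{SOL}$ of zeros of $T$ is nonempty, and
$$\|F_i(x)-F_i(y)\|\le L_i\|x-y\|^{\alpha_i}\qquad\forall x,y\in\mathcal H, \tag{1.2}$$
with $L_i>0$ and $\alpha_i\in(0,1]$. We write
$$\alpha=\min_i\alpha_i,\qquad \kappa=1-\alpha,\qquad \omega(t)=\sum_{i=1}^NL_it^{\alpha_i}.$$
The residual of a point $y$ is $\operatorname{dist}(0,T(y))$.

**Example 1 (VI Problem).** Taking for $G$ the normal cone of a closed convex set $\mathcal C$ gives a variational inequality. Our assumptions then require monotonicity of $F$ only on $\mathcal C$.

For Lipschitz continuous $F$, the extra-gradient (EG) method [11] and Tseng's splitting method [20] reach a squared residual $O(K^{-1})$. Anchoring, which pulls each iterate towards the starting point, originates in Halpern's iteration [8, 13]. Diakonikolas [6] used it to obtain nearly optimal rates, and Yoon and Ryu [22] obtained the optimal rate $O(K^{-2})$. Extensions include the fast EG method [12], its composite version com-FEG [3], the symplectic composite EG (SCEG) method [24], and higher-order methods [9]. Resetting the anchor is used in linear programming [14]. A sequence of anchors also underlies recursive regularization in stochastic optimization [1, 4].

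For Hölder continuous variational inequalities, Nemirovski [16] proved the rate $O(K^{-(1+\alpha)/2})$ for the gap function; see [19] for a universal method. Dang and Lan [5] obtained a squared residual bound of order $K^{-\alpha}$. The closest work to ours is by Zhang [25], who studied (1.1)–(1.2). That paper proves the best-iterate rate $O(K^{-\alpha}\ln K)$ for Tseng's method. For $\alpha>\frac13$, it proves the last-iterate rate $O(K^{-(3\alpha-1)}\ln K)$ for com-FEG and SCEG. Judged by these bounds, anchoring helps only when $\alpha>\frac12$.

### 1.1. Our Contributions

We ask how much an anchor is worth under Hölder continuity, and whether a second anchor is worth anything. Apply Halpern's iteration to Tseng's step, and allow the anchor to be reset to the current iterate $m-1$ times. For $\alpha<1$ and fixed $m\ge0$, the best worst-case guarantee over prescribed schedules with bounded nonincreasing steps is
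$$\min_{0\le k<K}\operatorname{dist}(0,T(y_k))^2=\Theta\Big(K^{-(1+\alpha-(1-\alpha)^m)}\Big). \tag{1.3}$$
The upper bound is Theorem 5. The lower bound, Theorem 9, holds already for $N=1$ and $G=0$.

| Number of anchors | $0$ | $1$ | $2$ | $m$ | $\sim\ln\ln K/\ln(1/\kappa)$ |
|---|---|---|---|---|---|
| Exponent in (1.3) | $\alpha$ | $2\alpha$ | $3\alpha-\alpha^2$ | $1+\alpha-\kappa^m$ | $1+\alpha$ |

For every $m\ge1$ and $\alpha\in(0,1)$, the exponent exceeds both exponents of [25]. Corollary 10 shows that the number of anchors in the last column is necessary, including its leading constant.

Theorem 11 shows that tuning nonincreasing step sizes cannot bring this improvement to the last iterate of com-FEG or SCEG. Their exponent $3\alpha-1$ is sharp, and for $\alpha<\frac13$ their worst-case residual does not tend to zero.

**Remark 1.** The following heuristic explains (1.3). To reach residual $\varepsilon$ from distance $r$, an anchored run needs a step $s\approx r/(\varepsilon K)$. It then accumulates a discretization error $\sqrt K s^{1/\kappa}$, which is the distance left for the next anchor. The last run must also have $s^{\alpha/\kappa}\lesssim\varepsilon$. Solving this recursion gives (1.3). The main difficulty is to construct a monotone operator on which all these errors occur and persist, whatever the schedule.

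**Remark 2.** Unlike the accelerated bounds in [25], our upper bound concerns the best iterate, and its schedule uses $K$ and a bound on the initial distance. An iterate satisfying the bound is identified at no extra cost. Our lower bounds use dimensions that grow with $K$, and they do not cover adaptive or nonmonotone step sizes. Nonmonotone steps are known to accelerate EG on biaffine problems [21].

### 1.2. Preliminaries

For a maximally monotone $A$ and $s>0$, the resolvent $J_{sA}=(I+sA)^{-1}$ is everywhere defined and nonexpansive [15]. The function $\omega$ satisfies
$$\omega(t)\le\omega(\rho)\max\{1,t/\rho\},\qquad \omega(\theta t)\le\theta^\alpha\omega(t)\quad(0\le\theta\le1). \tag{1.4}$$
The analysis uses $J_{sT}$, although the algorithm does not. Perturbation results of the following type are classical [10]; we include a proof.

**Lemma 1.** *The operator $T$ is maximally monotone.*

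*Proof.* Let $(x,u)$ be monotonically related to the graph of $T$. Set
$$x_s=J_{sG}(x+s(u-F(x))),\qquad g_s=\frac{x-x_s}{s}+u-F(x)\in G(x_s).$$
The inequality $\langle g_s+F(x_s)-u,x_s-x\rangle\ge0$ gives $\|x_s-x\|\le s\,\omega(\|x_s-x\|)$. Since $\omega$ grows at most linearly, $x_s\to x$ as $s\to0$. The same bound then gives $(x_s-x)/s\to0$. Hence $g_s\to u-F(x)$, and $u\in T(x)$ because the graph of $G$ is closed. ∎

## 2. Anchored Tseng's Splitting Method

A *schedule with $m\ge1$ anchors* consists of steps $s_k>0$, weights $\beta_k\in[0,\frac12]$, and integers $0=k_0<\dots<k_m=K$. We call $k_0,\dots,k_{m-1}$ the anchor times. The iterations $k_l\le k<k_{l+1}$ form an *epoch*, and for these we put $a(k)=k_l$. A schedule with $m=0$ anchors is a single epoch with $\beta_k\equiv0$.

> **Algorithm 1** (Anchored Tseng's Splitting Method). Given $x_0$, for $k=0,\dots,K-1$ compute
> $$\begin{aligned}y_k&=J_{s_kG}(x_k-s_kF(x_k)),\\ z_k&=y_k-s_k(F(y_k)-F(x_k)),\\ x_{k+1}&=\beta_kx_{a(k)}+(1-\beta_k)z_k.\end{aligned}$$
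> Return the $y_k$ for which $t_k:=(x_k-z_k)/s_k$ has the smallest norm.

By the definition of the resolvent, $t_k\in T(y_k)$.

We compare each epoch with Halpern's iteration for $J_{sT}$. Yoon and Ryu [23] used such a comparison in the Lipschitz case. The first lemma is a variant of the usual Fejér inequality for Tseng's step [18, 20], in which the comparison point need not be a solution.

**Lemma 2.** *Suppose $s,\rho>0$ and $s\omega(\rho)\le\rho/2$. Let $y,z,t$ be computed from $x$ as in Algorithm 1 with step $s$. For $w\in\mathcal H$, put $w'=J_{sT}(w)$ and $b=(w-w')/s$. Then*
$$\|z-w'\|^2+\frac{s^2}9\|t\|^2\le\|x-w\|^2+s^2\|b\|^2+\frac{\rho^2}2.$$

*Proof.* Let $e=F(y)-F(x)$ and $\ell=\|x-y\|$. Then $y=z+se$ and $x-y=s(t-e)$. Monotonicity gives $\langle t-b,z-w'\rangle\ge-s\langle t-b,e\rangle$. Expanding the square of $x-w=(z-w')+s(t-b)$, we get
$$\|x-w\|^2\ge\|z-w'\|^2+\|x-y-sb\|^2-s^2\|e\|^2.$$
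By (1.4), $s\|e\|\le\frac12\max\{\rho,\ell\}$. Also $\|x-y-sb\|^2\ge\ell^2/2-s^2\|b\|^2$. Therefore
$$\|z-w'\|^2+\ell^2/4\le\|x-w\|^2+s^2\|b\|^2+\rho^2/4.$$
Finally, $s\|t\|\le\frac32\max\{\rho,\ell\}$, so $s^2\|t\|^2/9\le(\rho^2+\ell^2)/4$. ∎

Call $x$ an *$(r,\eta)$-point* if there are $\bar x$ and $\bar b\in T(\bar x)$ with $\|x-\bar x\|\le r$ and $\|\bar b\|\le\eta$. For $\eta=0$, the next estimate is standard [9, 13].

**Lemma 3.** *Let $w_0$ be an $(r,\eta)$-point, and define*
$$w_k'=J_{sT}(w_k),\qquad b_k=\frac{w_k-w_k'}s,\qquad w_{k+1}=\frac{w_0+(k+1)w_k'}{k+2}.$$
*Then $\|b_k\|\le\eta+\frac{4r}{(k+2)s}$ for all $k\ge0$.*

*Proof.* Put $u_k=w_0-w_k'$ and consider the Lyapunov function
$$\mathcal E(k)=\tfrac12(k+1)(k+2)s\|b_k\|^2-(k+1)\langle b_k,u_k\rangle,$$
for which $\mathcal E(0)=0$. For $k\ge1$, the recursion gives
$$k(u_k-u_{k-1})=(k+1)sb_k-u_k,\qquad (k+1)(u_k-u_{k-1})=(k+1)sb_k-u_{k-1}.$$
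Using these identities and monotonicity,
$$\mathcal E(k)-\mathcal E(k-1)=k(k+1)\Big(\langle b_k-b_{k-1},u_k-u_{k-1}\rangle-\frac s2\|b_k-b_{k-1}\|^2\Big)\le0.$$
Thus $\frac12(k+2)s\|b_k\|\le\|u_k\|$.

Since $J_{sT}(\bar x+s\bar b)=\bar x$, we have $\|w_k'-\bar x\|\le\|w_k-\bar x\|+s\eta$. Induction yields $\|w_k'-\bar x\|\le r+\frac12(k+2)s\eta$. Hence $\|u_k\|\le2r+\frac12(k+2)s\eta$, and the claim follows. ∎

**Lemma 4.** *Run one epoch of length $n$ from an $(r,\eta)$-point $x_0$, with constant step $s$ and $\beta_k=1/(k+2)$. Let $\eta'=\eta+4r/(ns)$. Suppose $s\omega(\rho)\le\rho/2$ and $s\eta'\le\rho/2$ for some $\rho>0$. Then $x_n$ is a $(2\sqrt n\rho,\eta')$-point, and*
$$\min_{k<n}\|t_k\|\le\frac{9\rho}{2s}.$$

*Proof.* Take the sequences of Lemma 3 with $w_0=x_0$. Then
$$(k+2)(x_{k+1}-w_{k+1})=(k+1)(z_k-w_k'),$$
and $(k+1)s\|b_k\|\le ns\eta'\le n\rho/2$ for $k<n$. Multiply the inequality of Lemma 2 by $(k+1)^2$ and sum over $k<n$:
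$$(n+1)^2\|x_n-w_n\|^2+\frac{s^2}9\sum_{k<n}(k+1)^2\|t_k\|^2\le\frac34n^3\rho^2.$$
Since $\sum_{k<n}(k+1)^2\ge n^3/3$, the bound on $\min\|t_k\|$ follows. Moreover, $b_n\in T(w_n')$, $\|b_n\|\le\eta'$, and $\|x_n-w_n'\|\le\sqrt n\rho+s\eta'\le2\sqrt n\rho$. ∎

We now specify the schedule. Let $D>0$ satisfy $D\ge\operatorname{dist}(x_0,\mathrm{SOL})$, and put $h=D/\sqrt K$ and $W=\omega(h)$. For $m=0$, use the constant step $h/(2W)$. For $m\ge1$, define
$$B_j=\frac{\sqrt K}{32j^2(j+1)^2},\qquad \varphi_m=1,\qquad\varphi_{j-1}=B_j\varphi_j^\kappa,\qquad\theta_j=\frac{\varphi_j}{\varphi_0}. \tag{2.1}$$
The $j$th epoch, $1\le j\le m$, uses the constant step $\sigma_j=h\theta_j^\kappa/(2W)$ and the weights $\frac12,\frac13,\dots$. Its length is $n_j=\lfloor K/(j(j+1))\rfloor$ if $j<m$. The last epoch takes the remaining iterations.

**Theorem 5 (Convergence Rate).** *Let $m\ge0$, $K\ge1$ and $\sqrt K\ge32m^2(m+1)^2$. The above schedule has nonincreasing steps, and, with the convention $\kappa^0=1$,*
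$$\min_{k<K}\operatorname{dist}(0,T(y_k))\le\min_{k<K}\|t_k\|\le\frac{1152}{\alpha^4}\sum_{i=1}^NL_iD^{\alpha_i}K^{-(1+\alpha_i-\kappa^m)/2}.$$

*Proof.* For $m=0$, apply Lemma 2 with $\rho=h$ and with $w$ the solution nearest to $x_0$. Summation gives $Ks_0^2\min\|t_k\|^2/9\le\frac32Kh^2$, so $\min\|t_k\|\le8W$.

Let $m\ge1$. Since $B_1\ge\dots\ge B_m\ge1$, backward induction gives $\varphi_{j-1}\ge\varphi_j$. Thus $1=\theta_0\ge\dots\ge\theta_m$, and the steps are nonincreasing. With $\rho_j=h\theta_j$, (1.4) gives
$$\omega(\rho_j)\le W\theta_j^\alpha=\frac{\rho_j}{2\sigma_j}.$$

We claim that $x_{k_j}$ is a $(2D\theta_j,\eta_j)$-point, where $\eta_j=\frac j{j+1}W\theta_m^\alpha$. This holds for $j=0$. For $j\ge1$, we have $n_j\ge K/(2j(j+1))$ and $\theta_{j-1}/\theta_j^\kappa=B_j\theta_m^\alpha$. Hence
$$\frac{4\cdot2D\theta_{j-1}}{n_j\sigma_j}\le\frac{32j(j+1)W}{\sqrt K}B_j\theta_m^\alpha=\frac{W\theta_m^\alpha}{j(j+1)}=\eta_j-\eta_{j-1}.$$
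Also $\eta_j\le W\theta_j^\alpha=\rho_j/(2\sigma_j)$. Lemma 4 therefore applies to the $j$th epoch and completes the induction.

In the last epoch, Lemma 4 gives $\min\|t_k\|\le9W\theta_m^\alpha$. By (2.1),
$$\theta_m^\alpha=\prod_{j=1}^mB_j^{-\alpha\kappa^{j-1}}=K^{-(1-\kappa^m)/2}\prod_{j=1}^m\big(32j^2(j+1)^2\big)^{\alpha\kappa^{j-1}}.$$
The weights $\alpha\kappa^{j-1}$, $j\ge1$, sum to one, and $\sum_{j\ge1}\alpha\kappa^{j-1}j(j+1)=2/\alpha^2$. By the weighted arithmetic–geometric mean inequality, the last product is at most $128/\alpha^4$. ∎

## 3. Lower Bound for the Anchored Tseng's Splitting Method

In this section $0<\alpha<1$ and $G=0$, so that $y_k=x_k-s_kF(x_k)$ and $z_k=x_k-s_kF(y_k)$. Fix a schedule with $1\ge s_0\ge\dots\ge s_{K-1}>0$, and put
$$q_k=1-\beta_k,\qquad Q(j,k)=\prod_{j\le l<k}q_l.$$
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\alpha$.

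An *instance* is a monotone operator $F$ on a finite-dimensional space together with a starting point. Its *size* is the larger of its $\alpha$-Hölder constant and $\operatorname{dist}(x_0,\mathrm{SOL})$. We use two operations on instances.

- **Direct sums.** The iteration decouples. The size is at most the sum of the sizes, and the residual is at least that of each summand.
- **Scaling.** Replacing $(F,x_0)$ by $(\theta F(\cdot/\theta),\theta x_0)$ multiplies iterates and residuals by $\theta$, and the Hölder constant by $\theta^\kappa$.

### 3.1. Construction of the Hard Instances

Planar rotations are the classical hard examples for EG [7]. Identify $\mathbb R^2$ with $\mathbb C$. Proposition 12 in Appendix A provides a monotone operator $\Omega_{\lambda,R}$ that equals $\mathrm i\lambda v$ for $|v|\le R$ and has Hölder constant at most $C\lambda R^\kappa$.

On a rotation, an EG step multiplies the iterate by $\mu(\lambda s_k)$, where $\mu(z)=1-\mathrm iz-z^2$. For $0\le z\le1$,
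$$1-z^2\le|\mu(z)|^2\le1,\qquad|\mu(z)-1|\le2z. \tag{3.1}$$
We say that an instance *oscillates from the anchor time $a$ with frequency $\lambda$* if $\lambda s_a\le1$ and there are complex numbers $v_k$ such that
$$v_{k+1}=\beta_kv_{a(k)}+q_k\mu(\lambda s_k)v_k,\qquad\|F(y_k)\|\ge\lambda|v_k|\qquad(a\le k<K). \tag{3.2}$$
We call $\lambda|v_a|$ its *strength*. For $\lambda\le1$, the instance $(\Omega_{\lambda,2},1)$ oscillates from $0$ with strength $\lambda$.

For $1\le k\le K$, let $j(k)$ be the largest $j\in[a(k-1),k)$ with $Q(j,k)\le\frac14$. If there is none, put $j(k)=a(k-1)$. Since $q_l\ge\frac12$, we always have $Q(j(k),k)\ge\frac18$. Define
$$M(k)=\sum_{j(k)\le l<k}s_l.$$
This is the total length of the recent steps that anchoring has not yet erased. An oscillation survives as long as it is small.

**Lemma 6.** *Suppose an instance oscillates from $a$ with frequency $\lambda$, and $a(k-1)=a$. If $\lambda M(k)\le\frac18$, then $|v_k|\ge|v_a|/4$.*

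*Proof.* Within the epoch, (3.1) and (3.2) give $|v_l|\le|v_a|$ and
$$|v_{l+1}-v_a|\le q_l|v_l-v_a|+2\lambda s_l|v_a|.$$
Iterating from $j=j(k)$ yields $|v_k-v_a|\le Q(j,k)|v_j-v_a|+\frac14|v_a|$. Either $j=a$ or $Q(j,k)\le\frac14$, so the first term is at most $\frac12|v_a|$. ∎

The next lemma shows that long steps can create a new oscillation. One block of the iterate visits a fresh coordinate direction at every step. This produces enough slack in the monotonicity inequality to push a planar block outwards.

**Lemma 7.** *Let $0\le j<n\le n'\le K$. Suppose the iterations $j,\dots,n'-1$ lie in one epoch and $Q(j,n')\ge\frac18$. Let $\rho>0$, $R=\sqrt{n-j}\,\rho$, and let $\lambda\ge0$ satisfy $\lambda^2\sum_{j\le k<n'}s_k^2\le\frac12$. Then there is an instance with the following properties.*

1. *Its Hölder constant is at most $C(\rho^\kappa/s_{n-1}+\lambda R^\kappa)$, and $\operatorname{dist}(x_0,\mathrm{SOL})\le\sqrt2\rho$.*
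2. *$\|F(y_k)\|\ge\rho/s_k$ for $0\le k<n$.*
3. *$\|F(y_k)\|\ge2^{-9}\lambda R$ for $n\le k\le n'$, $k<K$.*
4. *If $n'$ is an anchor time, the instance oscillates from $n'$ with frequency $\lambda$ and strength at least $2^{-9}\lambda R$.*

*Proof.* **Step 1: prescribe the trajectory.** Work in $\mathbb R^{n+1}\times\mathbb C$, with orthonormal basis $e_0,\dots,e_n$ of the first factor. Put $\nu=n-j$, $A=R/32$ and $\gamma=15/16$.

Set $v_k=0$ for $k\le j$ and $\xi_k=0$ for $k<j$. For $j\le k<n$, let
$$v_{k+1}=q_k\big(\mu(\lambda s_k)v_k+\xi_k\big),$$
where $\xi_k$ has modulus $A/\nu$ and the direction of $\mu(\lambda s_k)v_k$. Its direction is arbitrary if $v_k=0$. Then $|v_k|\le A$ for $k\le n$.

Define $x_k=(\rho e_k,v_k)$ for $k\le n$. For $k<n$, define
$$y_k=\big(-\gamma\rho e_{k+1},(1-\mathrm i\lambda s_k)v_k\big),\qquad f_k=e_k+\gamma e_{k+1},\qquad g_k=\frac{q_ke_k+\beta_ke_{a(k)}-e_{k+1}}{q_k}.$$
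With $a=a(j)$, let
$$Z=\big\{(\rho((1-\theta)e_n+\theta e_a),v):\ 0\le\theta\le\tfrac78,\ |v|\le2A\big\}.$$
Call the points $x_k,y_k$ for $k<n$, and the points of $Z$, *nodes*. They are distinct. Prescribe
$$\Phi(x_k)=s_k^{-1}(\rho f_k,0),\qquad\Phi(y_k)=s_k^{-1}(\rho g_k,-\xi_k),\qquad\Phi=0\text{ on }Z.$$

**Step 2: verify cocoercivity on the nodes.** Give $x_k$ and $y_k$ the weight $\pi=1/s_k$, and give the points of $Z$ the weight $\pi=0$. Write the first block of a node as $\rho u$. Direct substitution gives two facts.

- At $x_k$ we have $\langle f_k,u\rangle=1$. At every other node outside $Z$ this product is at most $\gamma$. On $Z$ it is at most $(1-\theta)\gamma+\theta\le1-2^{-7}$.
- At $y_k$ we have $\langle q_kg_k,u\rangle=\frac{15}{16}$. This product is at most $\frac12$ at $x_l$ for $l\ne k$, at most $0$ at $y_l$ for $l\ne k$, and at most $\frac78$ on $Z$.

These facts cover all pairs except $(x_k,y_k)$, for which
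$$\langle f_k-g_k,e_k+\gamma e_{k+1}\rangle\ge1+\gamma^2-2(1-\gamma)\ge1.$$
Consequently, for distinct nodes $P,P'$ with weights $\pi,\pi'$, the first block contributes at least $2^{-7}\rho^2(\pi+\pi')$ to $\langle\Phi(P)-\Phi(P'),P-P'\rangle$. The contribution of the second block has absolute value at most
$$\frac A\nu(\pi+\pi')\cdot4A=2^{-8}\rho^2(\pi+\pi').$$
Moreover, $\|\Phi(P)\|\le4\rho\pi$ and $\pi+\pi'\le2/s_{n-1}$. Hence
$$\langle\Phi(P)-\Phi(P'),P-P'\rangle\ge2^{-8}\rho^2(\pi+\pi')\ge2^{-13}s_{n-1}\|\Phi(P)-\Phi(P')\|^2.$$

**Step 3: define the operator.** By Proposition 13, $\Phi$ extends to a monotone operator on the whole space with Hölder constant at most $2^{13}\rho^\kappa/s_{n-1}$. Let $F$ be the sum of $\Phi$ and of $\Omega_{\lambda,2A}$ acting on the second block. Then $F$ is monotone and vanishes at $(\rho e_n,0)$. This proves property 1.

The identity $\beta_ke_{a(k)}+q_k(e_k-g_k)=e_{k+1}$ and the recursion for $v_k$ show that Algorithm 1 follows the prescribed trajectory up to $x_n$. Here we use that the anchors in these iterations have second block zero. Since $\|g_k\|\ge1$, property 2 follows.

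**Step 4: follow the trajectory after time $n$.** On $Z$ the operator $F$ is a pure rotation of the second block. By induction, for $n\le k\le n'$, the first block of $x_k$ is
$$\rho\big(Q(n,k)e_n+(1-Q(n,k))e_a\big),$$
and its second block $v_k$ has modulus at most $A$. Indeed, $Q(n,k)\ge\frac18$, so both $x_k$ and $y_k$ lie in $Z$, and $v_{k+1}=q_k\mu(\lambda s_k)v_k$ for $n\le k<n'$.

Thus $\|F(y_k)\|\ge\lambda|v_k|$ in this range. Since the $\nu$ pushes $\xi_k$ are aligned, (3.1) gives
$$|v_k|\ge A\,Q(j,k)\prod_{j\le l<k}|\mu(\lambda s_l)|\ge\frac A{16}=2^{-9}R.$$
This is property 3. If $n'$ is an anchor time, the first block stays constant from $n'$ on and $|v_k|$ stays at most $A$. The iterates remain in $Z$, and property 4 follows. ∎

### 3.2. Worst-Case Convergence Rate

For $0\le l\le m$, define
$$\varepsilon=K^{-(1+\alpha-\kappa^m)/2},\qquad r_l=K^{-(\kappa^{m-l}-\kappa^m)/(2\alpha)},\qquad\tau_l=\frac{r_l}{\varepsilon},\qquad s_*=\varepsilon^{\kappa/\alpha}.$$
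Both $r_l$ and $\tau_l$ are nonincreasing in $l$. Comparing exponents gives
$$r_0=1,\qquad\varepsilon=r_m^\alpha K^{-\alpha/2},\qquad\tau_m=\sqrt Ks_*, \tag{3.3}$$
and, if $m\ge1$,
$$\tau_l=r_{l+1}^\kappa K^{1-\kappa/2}\quad(l<m),\qquad\tau_{m-1}=Ks_*. \tag{3.4}$$

For $j<n$, put
$$R(j,n)=\max_{1\le\nu\le n-j}\sqrt\nu\,s_{j+\nu-1}^{1/\kappa}.$$
Then $s_{j+\nu-1}\le R(j,n)^\kappa\nu^{-\kappa/2}$ for these $\nu$, so
$$\sum_{j\le k<n}s_k\le2R(j,n)^\kappa K^{1-\kappa/2},\qquad\sum_{j\le k<n}s_k^2\le\frac{R(j,n)^{2\kappa}K^\alpha}{\alpha}. \tag{3.5}$$
In particular, for $l<m$,
$$\sum_{j\le k<n}s_k\ge2\tau_l\quad\Longrightarrow\quad R(j,n)\ge r_{l+1}. \tag{3.6}$$

**Lemma 8.** *Let $0\le l\le m$ and $j<n\le n'\le K$. Suppose that the iterations $j,\dots,n'-1$ lie in one epoch, and that*
$$Q(j,n')\ge\tfrac18,\qquad R(j,n)\ge r_l,\qquad s_k\le s_*\quad(n\le k<n').$$
*Then some instance of size at most $C$ satisfies $\|F(y_k)\|\ge c\varepsilon$ for $n\le k\le n'$, $k<K$. If $n'$ is an anchor time, this instance oscillates from $n'$ with frequency at most $1/(32\tau_l)$ and strength at least $c\varepsilon$.*

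*Proof.* Let $\nu$ attain the maximum $R=R(j,n)$. Put
$$\rho=s_{j+\nu-1}^{1/\kappa}\le1,\qquad\lambda=\frac{\alpha\varepsilon}{32R}\le\frac1{32\tau_l}.$$
Since $R\ge r_m$, (3.3) gives $\varepsilon\le R^\alpha K^{-\alpha/2}$. Thus $\lambda R^\kappa\le1$, and by (3.3) and (3.5),
$$\lambda^2\sum_{j\le k<n'}s_k^2\le\frac{\lambda^2R^{2\kappa}K^\alpha}\alpha+\lambda^2\tau_m^2\le2^{-9}.$$
Apply Lemma 7 with $j+\nu$ in place of $n$. ∎

**Theorem 9 (Lower Bound).** *Let $0<\alpha<1$ and $L,D,\bar s>0$. There is a constant $c_0=c_0(\alpha,L,D,\bar s)>0$ with the following property. For every $K\ge1$ and every schedule with $m\ge0$ anchors and $\bar s\ge s_0\ge\dots\ge s_{K-1}>0$, there is an instance with Hölder constant at most $L$ and $\operatorname{dist}(x_0,\mathrm{SOL})\le D$ such that*
$$\min_{0\le k<K}\|F(y_k)\|^2\ge c_0^{m+1}K^{-(1+\alpha-(1-\alpha)^m)}.$$

*Proof.* Dividing the steps by $\bar s$ and multiplying the operator by $\bar s$ preserves the iterates, so we may assume $\bar s=1$. Let $n_*$ be the number of steps larger than $s_*$. We cover every index $k$ by an instance with a large residual at $y_k$, and then take a direct sum.

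**Step 1: cover the indices $k<n_*$.** Consider each $\sigma=2^ds_*$, $d=0,1,\dots$, for which some step lies in $(\sigma,2\sigma]$. Let $n$ be the number of steps larger than $\sigma$. Apply Lemma 7 with $j=n-1$, $n'=n$, $\lambda=0$ and $\rho=\varepsilon\sigma$.

The resulting instance has residual at least $\varepsilon/2$ whenever $s_k\in(\sigma,2\sigma]$. Its Hölder constant is at most $C\varepsilon^\kappa\sigma^{-\alpha}=C2^{-d\alpha}$, and its initial distance is at most $\sqrt2\sigma$. Since all these $\sigma$ are below one, the sizes sum to at most $C$.

**Step 2: cover the remaining indices when $m=0$.** If $n_*\ge1$ and $R(0,n_*)\ge1$, use Lemma 8 with $(l,j,n,n')=(0,0,n_*,K)$.

Otherwise, (3.3) and (3.5) give $\sum_{k<K}s_k^2\le2K^\alpha/\alpha$. Take $(\Omega_{\lambda,2},1)$ with $\lambda=\alpha\varepsilon/32$. By (3.1), its residual is at least $\lambda/2$ at every iteration. In Steps 3 and 4 we may therefore assume $m\ge1$.

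**Step 3: construct an oscillation at every anchor.** We claim that for each $l<m$ there is an instance $I_l$ of size at most $C$ that oscillates from $k_l$ with frequency at most $1/(32\tau_l)$ and strength at least $c4^{-l}\varepsilon$.

For $I_0$, take $(\Omega_{\lambda,2},1)$ with $\lambda=\varepsilon/32$. Suppose $I_l$ is given and $l+1<m$. If $M(k_{l+1})\le2\tau_l$, Lemma 6 allows us to take $I_{l+1}=I_l$. Otherwise, (3.6) gives $R(j(k_{l+1}),k_{l+1})\ge r_{l+1}$. Then Lemma 8, with $j=j(k_{l+1})$ and $n=n'=k_{l+1}$, provides $I_{l+1}$.

**Step 4: cover the indices $k\ge n_*$.** Fix an epoch $k_l\le k<k_{l+1}$. If $k=k_l$ or $M(k)\le3\tau_l$, then by (3.2) and Lemma 6 the instance $I_l$ has residual at least $c4^{-l-1}\varepsilon$ at $y_k$.

Suppose some indices $k\ge n_*$ of the epoch remain. Let $n'$ be the largest of them and put $j=j(n')$. The steps with index at least $n_*$ sum to at most $Ks_*=\tau_{m-1}\le\tau_l$. Since $M(n')>3\tau_l$, we get
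$$j<n_*,\qquad\sum_{j\le k<n_*}s_k>2\tau_l.$$
By (3.6), $R(j,n_*)\ge r_{l+1}$. Lemma 8 now provides one instance with residual at least $c\varepsilon$ for all $n_*\le k\le n'$.

**Step 5: combine the instances.** The direct sum of all these instances has size at most $C(m+1)$ and residual at least $c4^{-m}\varepsilon$ at every $y_k$. Scaling by $\theta=c'(m+1)^{-1/\kappa}$, with $c'=c'(\alpha,L,D)$ small enough, enforces the bounds $L$ and $D$. ∎

**Corollary 10.** *Let $0<\alpha<1$. For large $K$, Algorithm 1 with $m=\lceil\ln\ln K/\ln(1/\kappa)\rceil$ anchors attains*
$$\min_{k<K}\operatorname{dist}(0,T(y_k))\le\frac{1152\sqrt e}{\alpha^4}\sum_{i=1}^NL_iD^{\alpha_i}K^{-(1+\alpha_i)/2}.$$
*Conversely, suppose schedules as in Theorem 9, with $m(K)$ anchors, guarantee the squared residual $O(K^{-(1+\alpha)})$ uniformly for given $L$ and $D$. Then*
$$m(K)\ge(1-o(1))\frac{\ln\ln K}{\ln(1/\kappa)}.$$

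*Proof.* The stated $m$ gives $K^{\kappa^m/2}\le\sqrt e$, so the first claim follows from Theorem 5. For the converse, Theorem 9 forces $\kappa^m\ln K=O(m+1)$. Taking logarithms gives $m\ln(1/\kappa)\ge\ln\ln K-\ln(m+1)-O(1)$, which implies the claim. ∎

## 4. Lower Bound for the Composite Accelerated Extra-gradient Methods

We turn to the two accelerated methods analyzed in [25]. Put $S_k=s_1+\dots+s_k$, $S_0=0$ and $z_0=x_0$. For $k=1,\dots,K$, both have the form
$$\begin{aligned}
\beta_k&=\frac{rs_k}{S_{k-1}+rs_k},&\tilde x_k&=\beta_kz_{k-1}+(1-\beta_k)x_{k-1},\\
x_{k-\frac12}&=\tilde x_k-(1-\beta_k)s_kt_{k-1},&x_k&=J_{s_kG}\big(\tilde x_k-s_kF(x_{k-\frac12})\big),\\
t_k&=\frac{\tilde x_k-x_k}{s_k}+F(x_k)-F(x_{k-\frac12}),\quad&z_k&=z_{k-1}-bs_kt_k.
\end{aligned}\tag{4.1}$$
The value of $t_0$ is irrelevant because $\beta_1=1$. The com-FEG method has $r=1$ and $b=0$. The SCEG method has $r>1$ and $b=d/(2r)\in(0,1)$, where $d$ is the parameter in [25].

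**Theorem 11 (Lower Bound).** *Fix $0<\alpha<1$, $r\ge1$, $0\le b<1$ and $L,D,\bar s>0$. There is $c>0$ with the following property. For every $K\ge2$ and all $\bar s\ge s_1\ge\dots\ge s_K>0$, some problem (1.1) with $N=1$, Hölder constant at most $L$ and $\operatorname{dist}(x_0,\mathrm{SOL})\le D$ satisfies*
$$\operatorname{dist}(0,T(x_K))^2\ge c\cdot\begin{cases}K^{-(3\alpha-1)},&\alpha>1/3,\\(\ln K)^{-2/3},&\alpha=1/3,\\1,&\alpha<1/3.\end{cases}$$

*Proof.* The rescalings of Section 3 apply to the pair $(F,G)$. So we may assume $\bar s=1$, and it suffices to bound the Hölder constant and the initial distance independently of $K$ and the steps. Put $S=S_K$ and $p=1/\kappa$.

**Step 1: an example for short steps.** On $\mathbb R$, take $F=0$, $G=\partial(\eta|\cdot|)$ with $\eta=1/(2S)$, and $x_0=1$. Induction gives $x_k,z_k\ge1-\eta S_k\ge\frac12$. The squared residual at $x_K$ is therefore $1/(4S^2)$. This proves the theorem if $S<64r$.

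Now let $S\ge64r$, and let $j_0$ be the smallest index with $S-S_{j_0}\le S/(32r)$. Since $s_k\le1$ and $\beta_k\le rs_k/S_k$,
$$\tau:=S-S_{j_0}\ge\frac S{64r}\ge1,\qquad\sum_{k>j_0}\beta_k\le\frac1{16}. \tag{4.2}$$

**Step 2: an example with prescribed errors.** Work in $\mathbb R^{K+1}\times\mathbb C$, with basis $e_1,\dots,e_{K+1}$ of the first factor. Let $G$ be the normal cone of $\{0\}\times\mathbb C$ plus the map $(u,v)\mapsto(0,\mathrm i\lambda v)$. Start from $x_0=(e_1,0)$ and run (4.1) with the prescribed values
$$F=0\text{ on }\operatorname{dom}G,\qquad F(x_{k-\frac12})=(\delta_ke_{k+1},-\xi_k),$$
where $\delta_k=s_k^{\alpha p}$, and the $\xi_k$ are any complex numbers with $|\xi_k|\le\delta_k$.

We claim that $x_{k-1/2}$ has distance at least $d_k:=s_k^p/(1+r)$ from $\operatorname{dom}G$ and from all other half-step points. Note that $\beta_k$ is nonincreasing and $\beta_2\le r/(1+r)$.

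Fix $k\ge2$ and consider only $e_k$-coordinates. Those of the earlier half-step points vanish. We have $t_{k-1}=-\delta_{k-1}$ and $z_{k-1}=\zeta:=bs_{k-1}\delta_{k-1}$, so
$$x_{k-\frac12}=\beta_k\zeta+(1-\beta_k)s_k\delta_{k-1}\ge\beta_k\zeta+d_k.$$
For $l\ge k$, we have $t_l=\beta_lz_{l-1}/s_l\ge0$ and $z_l=(1-b\beta_l)z_{l-1}\in[0,\zeta]$. Hence $x_{l-1/2}\le\beta_k\zeta$ for $l>k$. For $k=1$, the $e_1$-coordinate of $x_{1/2}$ is $1$, and the same calculation bounds the later ones by $\beta_2$. This proves the claim.

The prescribed values are thus realized by
$$F(x)=\sum_{k=1}^K\max\Big\{0,1-\frac{2\|x-x_{k-1/2}\|}{d_k}\Big\}(\delta_ke_{k+1},-\xi_k).$$
At most one term is nonzero at any point. Each term has Hölder constant at most $\sqrt2\delta_k(2/d_k)^\alpha=\sqrt2(2+2r)^\alpha$, so $F$ has at most twice this constant. Also $T=G$ is monotone and $0\in T(0)$.

**Step 3: make the errors add up.** Fix $j_0\le j<K$ and put
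$$U_j=\sum_{k>j}s_k^p,\qquad V_j=\sum_{k>j}s_k^2,\qquad\lambda=V_j^{-1/2}.$$
Let $v_k$ and $w_k$ be the second blocks of $x_k$ and $z_k-bx_k$, and put $\Delta_k=w_k-(1-b)v_k$. Then (4.1) gives
$$(1+\mathrm i\lambda s_k)v_k=v_{k-1}+\beta_k\Delta_{k-1}+s_k\xi_k,\qquad w_k=w_{k-1}-b(\beta_k\Delta_{k-1}+s_k\xi_k).$$
Take $\xi_k=0$ for $k\le j$, so that $v_j=w_j=0$. For $k>j$, give $\xi_k$ the modulus $\delta_k$ and the direction of $v_{k-1}+\beta_k\Delta_{k-1}$, or any direction if this number is zero.

Let $Y=\max_k(|v_k|+|w_k|)$. Since $s_k\delta_k=s_k^p$, (4.2) gives $Y\le2U_j+Y/8$, and so $Y\le4U_j$. Since $\prod_{k>j}|1+\mathrm i\lambda s_k|\le\sqrt e<2$, we obtain
$$|v_K|\ge\frac{U_j}2-\frac Y{16}\ge\frac{U_j}4.$$
The residual at $x_K$ equals $\lambda|v_K|$. For the best choice of $j$, its square is at least $X/16$, where $X=\max_{j_0\le j<K}U_j^2/V_j$.

**Step 4: estimate $X$.** If $p\ge2$, the power mean inequality gives
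$$X\ge K^{2-p}V_{j_0}^{p-1}\ge K^{3-2p}\tau^{2p-2}.$$

Let $p<2$, and consider only steps with index above $j_0$. Those not exceeding $2\sigma$ form a tail $k>j$. For this tail, $U_j^2\le XV_j\le X(2\sigma)^{2-p}U_j$. Hence the steps in $(\sigma,2\sigma]$ sum to at most $\sigma^{1-p}U_j\le2X\sigma^{3-2p}$. The steps not exceeding $\sigma_0=\tau/(2K)$ sum to at most $\tau/2$. Therefore
$$\frac\tau2\le2X\sum_{l\ge0,\ 2^l\sigma_0<1}(2^l\sigma_0)^{3-2p}.$$

Together with (4.2), these estimates give
$$X\ge c\cdot\begin{cases}K^{3-2p}S^{2p-2},&p>3/2,\\ S/\ln K,&p=3/2,\\ S,&p<3/2.\end{cases}$$
The three cases correspond to $\alpha>\frac13$, $\alpha=\frac13$ and $\alpha<\frac13$. The last case is now complete. In the other two, take the worse of the examples of Steps 1 and 3, and use
$$\max\{S^{-2},X\}\ge(S^{-2})^{1-1/p}X^{1/p},\qquad\frac{3-2p}p=1-3\alpha.\qquad∎$$

**Remark 3.** The operator $F$ in Step 2 need not be monotone outside $\operatorname{dom}G$, which the assumptions of [25] permit. Theorem 11 makes no claim about the smaller class of globally monotone $F$.

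## 5. Conclusion

For a sum of Hölder continuous operators with smallest exponent $\alpha<1$, Tseng's splitting method with $m$ anchors has the exact squared-residual exponent $1+\alpha-(1-\alpha)^m$ among prescribed schedules with bounded nonincreasing steps. Each anchor multiplies the gap to the exponent $1+\alpha$ by $1-\alpha$, and a doubly logarithmic number of anchors is necessary and sufficient to close it. The threshold $\alpha=\frac13$ is a real limitation of com-FEG and SCEG, whereas anchoring Tseng's step helps for every $\alpha$. We do not know whether adaptive schedules can achieve the same rates with fewer anchors.

## Appendix A. Properties of the Operators in Section 3

**Proposition 12.** *For $\lambda\ge0$ and $R>0$, there is a monotone operator $\Omega_{\lambda,R}:\mathbb C\to\mathbb C$ that equals $\mathrm i\lambda v$ for $|v|\le R$ and has $\alpha$-Hölder constant at most $C\lambda R^\kappa$, where $C$ is absolute.*

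*Proof.* For $t\ge0$, let $\hat t=\min\{1,\max\{0,t-1\}\}$, $\chi(t)=1-\hat t^{\,2}$ and $\psi(t)=3\hat t$. Define $\Omega(0)=0$ and
$$\Omega(v)=\Big(\mathrm i\chi(|v|)+\frac{\psi(|v|)}{|v|}\Big)v.$$
This map is bounded and Lipschitz continuous, so it is $\alpha$-Hölder continuous with an absolute constant. In the polar frame at $t=|v|\notin\{0,1,2\}$, the symmetric part of its Jacobian is
$$\begin{pmatrix}\psi'&t\chi'/2\\t\chi'/2&\psi/t\end{pmatrix}.$$
The diagonal entries are nonnegative. The off-diagonal entries vanish unless $1<t<2$, where the determinant is $9(t-1)/t-t^2(t-1)^2\ge0$. Integration along segments shows that $\Omega$ is monotone. Take $\Omega_{\lambda,R}(v)=\lambda R\,\Omega(v/R)$. ∎

The last proposition is a form of the extension theorem for firmly nonexpansive maps [2].

**Proposition 13.** *Let $\Phi$ be defined on a subset of $\mathcal H$ and vanish at some point. Suppose that, for some $\delta,\eta>0$ and all $P,P'$ in its domain,*
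$$\|\Phi(P)\|\le\delta,\qquad\langle\Phi(P)-\Phi(P'),P-P'\rangle\ge\eta\|\Phi(P)-\Phi(P')\|^2.$$
*Then $\Phi$ has a monotone extension to $\mathcal H$ with $\alpha$-Hölder constant at most $(2\delta)^\kappa\eta^{-\alpha}$.*

*Proof.* The pairs $(\Phi(P),P-\eta\Phi(P))$ form a monotone set. Let $A$ be a maximally monotone extension, and let $N_B$ be the normal cone of the closed ball $B$ of radius $\delta$ about the origin. Since $0\in\operatorname{dom}A\cap\operatorname{int}B$, the sum $A+N_B$ is maximally monotone [17].

Hence $(\eta I+A+N_B)^{-1}$ is everywhere defined, monotone and $\eta^{-1}$-Lipschitz continuous. It takes values in $B$ and extends $\Phi$. Finally, $\min\{2\delta,t/\eta\}\le(2\delta)^\kappa(t/\eta)^\alpha$. ∎

## References

1. Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.
2. H. H. Bauschke. Fenchel duality, Fitzpatrick functions and the extension of firmly nonexpansive mappings. *Proc. Amer. Math. Soc.* 135, 2007.
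3. Y. Cai, A. Oikonomou and W. Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. *ICML*, 2024.
4. L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *J. Mach. Learn. Res.* 25, 2024.
5. C. D. Dang and G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.* 60, 2015.
6. J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.
7. N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.
8. B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* 73, 1967.
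9. R. Jiang and T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
10. Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* 27, 1975.
11. G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon* 12, 1976.
12. S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS*, 2021.
13. F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.* 15, 2021.
14. H. Lu and J. Yang. Restarted Halpern PDHG for linear programming. arXiv:2407.16144, 2024.
15. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
16. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.
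17. R. T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* 149, 1970.
18. M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7, 1999.
19. F. Stonyakin, A. Gasnikov, P. Dvurechensky, A. Titov and M. Alkousa. Generalized mirror prox algorithm for monotone variational inequalities: universality and inexact oracle. *J. Optim. Theory Appl.* 194, 2022.
20. P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* 38, 2000.
21. Y. Wu, W. Zheng, Y. Cai and H. Luo. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764, 2026.
22. T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
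23. T. Yoon and E. K. Ryu. Accelerated minimax algorithms flock together. arXiv:2205.11093, 2022.
24. Y. Yuan and Y. Zhang. Symplectic extra-gradient type method for solving general non-monotone inclusion problem. arXiv:2406.10793, 2024.
25. Y. Zhang. Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of Hölder continuous operators. arXiv:2606.22392, 2026.
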